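# A NECESSARY AND SUFFICIENT CONDITION FOR CONSISTENCY OF THE LEAST WEIGHTED SQUARES UNDER HETEROSCEDASTIC SYMMETRIC UNIMODAL ERRORS

Claude

*Autonomous unpublished manuscript*

We find the exact stochastic order of the error of every solution of the normal equations of the Least Weighted Squares. The errors are independent and have a common symmetric, strictly unimodal shape. Their scales are arbitrary, and they need no moments. The weights $w_k$ are nonincreasing and stay away from zero on a fixed fraction of the ranks. The $p$-dimensional regressors are i.i.d. and satisfy second-moment and small-ball conditions. If the scales are nonrandom and $p/n\to0$, the order is $n^{-1}(p\sum_k w_k^2e_{(k)}^2)^{1/2}$, where $e^2_{(k)}$ are the ordered squared errors. The solutions are therefore consistent if and only if this quantity tends to zero in probability. An analogous result holds for scales depending arbitrarily on the regressors, provided that $p$ is fixed, the model has an intercept, and the regressors have more than two moments.

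*Keywords:* least weighted squares, heteroscedasticity, exact rate of convergence, growing dimension

*Classification:* 62J05, 62F35, 62F12

## 1. BASIC FRAMEWORK AND THE WEIGHTED NORM OF THE ERRORS

Vectors are columns, $\|\cdot\|$ is the Euclidean or the operator norm, and $x_+=\max(x,0)$. We study the model

$$Y_i=X_i'\beta^0+e_i,\qquad i=1,\dots,n,\qquad \beta^0\in R^p .$$

Put $r_i(\beta)=Y_i-X_i'\beta$, and let $q_1(\beta)\le\dots\le q_n(\beta)$ be the ordered absolute residuals. Nonrandom weights $1=w_1\ge\dots\ge w_n\ge0$ are given. The weights, the dimension and the distribution of the data may depend on $n$.

**Definition 1.1.** A *Least Weighted Squares* (LWS) estimator is a minimizer of $\sum_k w_kq_k^2(\beta)$. A *root* is a solution of the normal equations

$$S(\beta):=\sum_{i=1}^n w_{\pi(\beta,i)}X_i\,r_i(\beta)=0, \tag{1}$$

where $\pi(\beta,i)$ is the rank of $|r_i(\beta)|$. Ties may be broken in any way, or all tied residuals may receive their smallest rank.

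The objective is the minimum of the finitely many weighted sums of squares obtained by permuting the weights. So an LWS estimator exists, and every local minimizer is a root. Weights equal to zero or one give the Least Trimmed Squares (LTS).

The main result of Víšek [9, Theorem 2.8] asserts weak consistency of all roots. It assumes fixed $p$, a Lipschitz weight function, and errors that are independent of the regressors and have finite variances. The scales $\sigma_i$ must be bounded away from zero and infinity and must average to one. The limiting normal equations are assumed to have a unique solution. The proof, through Lemma 2.4 of [9], uses $n^{-1}\sum_i|\sigma_i-1|\to0$, so the heteroscedasticity it treats vanishes on average.

The rate $n^{-1/2}$ under heteroscedasticity is obtained in Víšek [10]. Mašíček [5] proved asymptotic normality of the roots in the location model. Čížek [2] treated data-adaptive weights and mixing observations, and Hössjer [3] studied related rank-weighted estimators. These papers give sufficient conditions in fixed dimension. For unrestricted variances, Yuan and Liang [11] bound the error of iterated trimming by a quantile of the scales. Their bound needs no symmetry, but it does not decrease with $n$. Compton and Schramm [1] obtain nearly minimax rates, with a different estimator, when only some of the variances are bounded.

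Our aim is to decide exactly which combinations of weights and scales make the LWS consistent, and at what rate. We know of no earlier result of this kind. We work under the following conditions, in which $b,w_*,\xi,\kappa,\gamma,f$ do not depend on $n$.

**Conditions $\mathcal C1$.** There are $b\in(0,1)$ and $w_*>0$ such that $w_{\lceil bn\rceil}\ge w_*$.

**Conditions $\mathcal C2$.** The $X_i$ are i.i.d., the matrix $\Sigma=EX_1X_1'$ is finite and nonsingular, and $p/n\to0$. The vectors $\tilde X_i=\Sigma^{-1/2}X_i$ have the following properties.

(a) There is a random variable $\xi\ge0$ with $E\xi^2<\infty$ such that $P(|\tilde X_1'u|>x)\le P(\xi>x)$ for all $x$ and all unit vectors $u$.

(b) $\|n^{-1}\sum_i\tilde X_i\tilde X_i'-I\|\to0$ in probability.

(c) There are $\kappa>0$ and $\gamma<b$ such that $P(|\tilde X_1'u|\le\kappa)\le\gamma$ for all unit vectors $u$.

**Remark 1.2.** If the law of $X_1$ is fixed, (a) and (b) are automatic. By compactness of the sphere and Fatou's lemma, (c) then says only that $P(X_1'u=0)<b$ for every $u\ne0$. For growing $p$, (a) and (b) hold for uniformly sub-Gaussian $\tilde X_i$, see [8, Theorem 4.6.1].

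**Conditions $\mathcal C3$.** We have $e_i=\sigma_iz_i$ with $\sigma_i>0$. The $z_i$ are i.i.d. and independent of the regressors. Their density $f$ is even, nonincreasing on $(0,\infty)$, and strictly decreasing there as long as it is positive. Moreover, one of the following holds.

(A) The $\sigma_i$ are nonrandom.

(B) The law of $X_1$ is fixed, the model has an intercept, and $E\|X_1\|^{2\nu}<\infty$ for some $\nu>1$. The $\sigma_i$ are arbitrary measurable functions of $X_1,\dots,X_n$.

Write $q_k=q_k(\beta^0)$, and let $R_i$ be the rank of $|e_i|$. The rate will be

$$s_n=\frac{\sqrt p}{n}\Big(\sum_{k}w_k^2q_k^2\Big)^{1/2}\ \text{ in case (A)},\qquad s_n=\frac1n\Big(\sum_i w_{R_i}^2e_i^2\,\|\tilde X_i\|^2\Big)^{1/2}\ \text{ in case (B)}. \tag{2}$$

Let $d_n^+$ and $d_n^-$ be the supremum and the infimum of $\|\Sigma^{1/2}(\beta-\beta^0)\|$ over all roots $\beta$. Theorem 2.7 shows that $d_n^+$, $d_n^-$ and $s_n$ have the same stochastic order.

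Two ingredients of the proof are known. Symmetric unimodality makes the expectation of a truncated score point towards $\beta^0$, as used in [6] and [1]. Pairing the observations that enter a trimmed sample with those that leave it is a device from [7] and [11]. The main additional step is a leave-one-out estimate of the cost of these exchanges (Lemmas 2.4 and 2.5). It is valid at every rank and for all scales.

## 2. ALL SOLUTIONS OF THE NORMAL EQUATIONS HAVE THE SAME RATE

Conditions $\mathcal C1$–$\mathcal C3$ are in force throughout this section. By equivariance we take $\beta^0=0$ and $\Sigma=I$. The letter $C$ denotes constants depending only on the fixed quantities in the conditions. Let $\mathcal X$ be the $\sigma$-field generated by the regressors. Put $\eta=(b-\gamma)/8$ and

$$T(M)=\sup_{\|u\|=1}\frac1n\sum_i(X_i'u)^2I\{|X_i'u|>M\}.$$

Let $\Omega_n\in\mathcal X$ be the event that $T(0)\le2$ and

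$$\#\{i:|X_i'u|\le\kappa\}\le(b-4\eta)n\quad\text{for all unit vectors }u. \tag{3}$$

**Lemma 2.1.** We have $P(\Omega_n)\to1$. If $M_n\to\infty$, then $T(M_n)\to0$ in probability.

*Proof.* The bound on $T(0)$ follows from $\mathcal C2$(b). A slab is a difference of two half-spaces, so (3) follows from $\mathcal C2$(c) and Lemma A.2 with $x_i=1$.

Next, $x^2I\{|x|>2M\}\le2\{x^2-\min(x^2,M^2)\}$, and $\min(x^2,M^2)$ is $2M$-Lipschitz. For fixed $M$, Lemma A.1 and $\mathcal C2$(a) give

$$T(2M)\le2\Big\|\frac1n\sum_iX_iX_i'-I\Big\|+2E(\xi^2-M^2)_++O_P\big(M\sqrt{p/n}\big).$$

Since $T$ is nonincreasing, it remains to let $n\to\infty$ and then $M\to\infty$. □

Call $\beta$ *regular* if the numbers $|r_i(\beta)|$ are distinct. Almost surely $0$ is regular and $q_1>0$.

**Lemma 2.2.** Let $4\eta n>2$. Almost surely on $\Omega_n$, there are finitely many roots and all of them are regular.

*Proof.* Let $\mathbf X$ be the design matrix. A root solves $\mathbf X'V(e-\mathbf X\beta)=0$ for one of finitely many diagonal matrices $V\ge0$, each with at least $\lceil bn\rceil$ positive entries. By (3), any $\lceil bn\rceil-2$ regressors span $R^p$. So $\mathbf X'V\mathbf X$ is invertible, and the residual vector is $Ne$ with $N=I-\mathbf X(\mathbf X'V\mathbf X)^{-1}\mathbf X'V$.

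A tie means that $c'Ne=0$, where $c$ is the sum or the difference of two distinct coordinate vectors. If $c'N=0$, then $c=V\mathbf Xu$ for some $u\neq0$. This $u$ would be orthogonal to $\lceil bn\rceil-2$ regressors, which is impossible. Hence $c'N\ne0$. Since $e$ has a density given $\mathcal X$, the tie has probability zero. □

Put $a_k=w_k-w_{k+1}$, with $w_{n+1}=0$. Then $a_k\ge0$ and $\sum_ka_k=1$. Indices with $w_k=0$ are omitted from sums over $k$. For $0<\theta\le2/3$,

$$\sum_ka_kw_k^{-\theta}\le\int_0^1x^{-\theta}\,dx\le3. \tag{4}$$

For regular $\beta$, let $H_k(\beta)$ be the set of indices of the $k$ smallest absolute residuals, and put $S_k(\beta)=\sum_{i\in H_k(\beta)}X_ir_i(\beta)$. Then

$$S(\beta)=\sum_ka_kS_k(\beta),\qquad S_k(\beta)-S_k(0)=-\sum_{i\in H_k(\beta)}X_iX_i'\beta+D_k(\beta), \tag{5}$$

where

$$D_k(\beta)=\sum_{i\in H_k(\beta)}X_ie_i-\sum_{i\in H_k(0)}X_ie_i .$$

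The term $D_k$ is the cost of exchanging observations across rank $k$. Note that $D_n=0$.

For $k<n$, let $c_{ik}$ be the $k$th smallest of the numbers $|e_l|$, $l\ne i$, and put $g_{ik}=\big||e_i|-c_{ik}\big|$. Thus $c_{ik}=q_{k+1}$ if $i\in H_k(0)$, and $c_{ik}=q_k$ otherwise. For $\rho>0$ and $0<\lambda\le1/4$ define

$$\Phi_k(\rho,\lambda)=q_k\sup_{\|v\|\le\rho}\ \sum_{i:\,g_{ik}\le2\lambda q_k}\big(3|X_i'v|-g_{ik}\big)_+,\qquad \Phi_n=0 .$$

**Lemma 2.3.** Let $\beta$ be regular with $\|\beta\|\le\rho$. Then

$$\rho\|D_k(\beta)\|\le8\Phi_k(\rho,\lambda)+8n\rho^2\lambda^{-1}T(\lambda q_k/\rho). \tag{6}$$

If $q_k\le L$ and $q_k(\beta)>2L$, then also

$$\rho\|D_k(\beta)\|\le8n\rho^2T(L/\rho). \tag{7}$$

*Proof.* Choose a unit vector $u$ with $u'D_k(\beta)=\|D_k(\beta)\|$, and put $v_1=\beta$, $v_2=\rho u$. Match the indices $i\in H_k(\beta)\setminus H_k(0)$ one to one with the indices $j\in H_k(0)\setminus H_k(\beta)$. For a matched pair, let $m$ be the largest of the four numbers $|X_l'v_h|$ with $l\in\{i,j\}$ and $h\in\{1,2\}$.

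We have $|e_j|\le q_k<q_{k+1}\le|e_i|$ and $|r_i(\beta)|<|r_j(\beta)|$. Therefore

$$\max(g_{ik},g_{jk})\le|e_i|-|e_j|\le2m .$$

The pair contributes at most $m(|e_i|+|e_j|)\le2m(q_k+m)$ to $\rho u'D_k(\beta)$. Charge this amount to the $(l,h)$ at which $m$ is attained. The pairs are disjoint, so with $x_{lh}=|X_l'v_h|$,

$$\rho\|D_k(\beta)\|\le2\sum_{h=1}^2\sum_{l=1}^n x_{lh}(q_k+x_{lh})I\{g_{lk}\le2x_{lh}\}.$$

A nonzero summand with $x_{lh}\le\lambda q_k$ has $g_{lk}\le2\lambda q_k$ and is at most $2q_k(3x_{lh}-g_{lk})_+$. Any other summand is at most $2x_{lh}^2/\lambda$. This gives (6).

Under the additional assumptions, every pair has $|r_j(\beta)|>2L$ and $|e_j|\le L$. Hence $m>L\ge q_k$, and the pair contributes at most $4m^2$. The same charging gives (7). □

Put $B_k=(q_1^2+\dots+q_k^2)^{1/2}$. The next lemma compares the errors close to the $k$th one with errors well below it.

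**Lemma 2.4.** Let $k<n$ and $h>0$. Let $\varphi_i(c,y)\ge0$ be measurable functions, which may depend on the regressors. Then

$$E\Big[I\{B_k\le h\}\sum_i\varphi_i(c_{ik},g_{ik})I\{g_{ik}\le \tfrac12c_{ik}\}\Big]\le8E\Big[I\{B_k\le h\}\sum_{i\in J_k}\frac1{c_{ik}}\int_0^\infty\varphi_i(c_{ik},y)\,dy\Big],$$

where $J_k=\{i:c_{ik}/4\le|e_i|\le c_{ik}/2\}$. Moreover, $J_k\subset H_k(0)$.

*Proof.* Fix $i$, and condition on $\mathcal X$ and on all errors except $e_i$. This fixes $c=c_{ik}$. Let $G(x)$ be the conditional density of $|e_i|$ at $x$, multiplied by the indicator that $B_k\le h$ when $|e_i|=x$. The density is nonincreasing and $B_k$ is nondecreasing in $x$. So $G$ is nonincreasing, and

$$\int_{c/2}^{3c/2}\varphi_i(c,|x-c|)G(x)\,dx\le2G(c/2)\int_0^\infty\varphi_i(c,y)\,dy\le\frac8c\int_{c/4}^{c/2}G(x)\,dx\int_0^\infty\varphi_i(c,y)\,dy .$$

Take expectations and sum over $i$. Finally, $|e_i|<c_{ik}$ implies $i\in H_k(0)$. □

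Put $\alpha=2/3$ in case (A), and $\alpha=\min(2/3,\,2-2/\nu)$ in case (B).

**Lemma 2.5.** Let $h>0$ and $L\ge0$. Put $\mu=\min\{1,h/(L\sqrt n)\}$, with $\mu=1$ if $L=0$. Then

$$E\big[\Phi_k(\rho,\lambda)I\{B_k\le h,\ q_k>L\}\big]\le C\big(n\rho^2\mu^\alpha+\rho h\sqrt{p\lambda}\big).$$

*Proof.* Let $k<n$ and $U=\{i:g_{ik}\le2\lambda q_k\}$. Since $q_k\le c_{ik}$, every $i\in U$ satisfies $g_{ik}\le2\lambda c_{ik}\le c_{ik}/2$. Put $U_0=\{i\in J_k:c_{ik}>L\}$. The errors with indices in $U_0$ are among the $k$ smallest in absolute value, and they exceed $L/4$. Thus

$$\#U_0\le16n\mu^2\quad\text{on }\{B_k\le h\}. \tag{8}$$

*Case (A).* The regressors are independent of the errors. Conditionally on the errors, Lemma A.1 and $\mathcal C2$(a) give

$$E[\Phi_k(\rho,\lambda)\mid e]\le q_k\sum_{i\in U}\chi(g_{ik})+12\rho q_k\sqrt{p\,\#U},\qquad \chi(y)=E(3\rho\xi-y)_+ .$$

Apply Lemma 2.4 with $\varphi_i(c,y)=cI\{c>L\}\chi(y)$, and note that $\int_0^\infty\chi=\frac92\rho^2E\xi^2$. By (8), the first term contributes at most $Cn\rho^2\mu^2$.

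For the second term take $\varphi_i(c,y)=c^2I\{y\le2\lambda c\}$. Since $c_{ik}\le4|e_i|$ for $i\in J_k$,

$$E\big[q_k^2\,\#U\,I\{B_k\le h\}\big]\le256\lambda\,E\Big[I\{B_k\le h\}\sum_{i\in J_k}e_i^2\Big]\le256\lambda h^2 .$$

By the Cauchy–Schwarz inequality, the second term contributes at most $C\rho h\sqrt{p\lambda}$.

*Case (B).* Here $\Phi_k(\rho,\lambda)\le\sum_{i\in U}c_{ik}(3\rho\|X_i\|-g_{ik})_+$. Use Lemma 2.4 with $\varphi_i(c,y)=cI\{c>L\}(3\rho\|X_i\|-y)_+$. The required expectation is at most

$$36\rho^2E\Big[I\{B_k\le h\}\sum_{i\in U_0}\|X_i\|^2\Big]\le36\rho^2\big(nE\|X_1\|^{2\nu}\big)^{1/\nu}(16n\mu^2)^{1-1/\nu}\le Cn\rho^2\mu^\alpha ,$$

by Hölder's inequality and (8). □

We now sum over the ranks. For $\rho,\tau>0$ and $L\ge0$ put

$$y_k=\frac{\tau}{w_k\rho},\qquad\lambda_k=\tfrac14\min(1,y_k^{-2/3}),\qquad\Psi(\rho,\tau,L)=\sum_ka_k\Phi_k(\rho,\lambda_k)I\{q_k>L\}.$$

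**Lemma 2.6.** On $\Omega_n$, every regular $\beta$ with $\|\beta\|\le\rho$ satisfies

$$\rho\sum_{k:\,q_k>L}a_k\|D_k(\beta)\|\le8\Psi(\rho,\tau,L)+n\rho^2\Big\{32\,T\Big(\frac L{4\rho}\Big)+192\Big(\frac\tau\rho\Big)^{2/3}\Big\}. \tag{9}$$

If $\rho\le\tau$, then

$$E\big[\Psi(\rho,\tau,0)I\{s_n\le\tau\}\big]\le Cn\rho^{4/3}\tau^{2/3}. \tag{10}$$

If $\rho\ge\tau$ and $0<\zeta\le1$, then

$$E\big[\Psi\big(\rho,\tau,\zeta\rho\sqrt{n/p}\big)I\{s_n\le\tau\}\big]\le Cn\rho^2\Big(\frac{\tau}{\zeta\rho}\Big)^\alpha . \tag{11}$$

*Proof.* Distinguishing $y_k\le1$ from $y_k>1$, we get on $\Omega_n$

$$\lambda_k^{-1}T(\lambda_kq_k/\rho)\le4T\big(q_k/(4\rho)\big)+8y_k^{2/3}.$$

So (9) follows from (6) and (4).

Put $K_0=1$ in case (A) and $K_0=\sqrt p$ in case (B). In either case $K_0$ does not depend on $n$. In case (B) the intercept gives $\|X_i\|\ge1$. Hence in both cases

$$w_kB_k\le\Big(\sum_jw_j^2q_j^2\Big)^{1/2}\le K_0ns_n/\sqrt p .$$

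On $\{s_n\le\tau\}$ we therefore have $B_k\le h_k:=K_0n\rho y_k/\sqrt p$. Apply Lemma 2.5 with $h=h_k$ and $\lambda=\lambda_k$. Its second term satisfies

$$\rho h_k\sqrt{p\lambda_k}\le K_0n\rho^2y_k^{2/3}.$$

In its first term we use $\mu\le1$ for (10), and $\mu\le K_0y_k/\zeta$ for (11). Multiply by $a_k$, sum over $k$, and use (4). □

**Theorem 2.7.** Let Conditions $\mathcal C1$–$\mathcal C3$ hold. There is a constant $C$ with the following property. For every $\varepsilon>0$ there are $M$ and $n_0$ such that, for all $n\ge n_0$ and all $\tau>0$,

$$P(d_n^+>M\tau)\le P(s_n>\tau)+\varepsilon, \tag{12}$$

$$P(s_n>\tau)\le C\,P(d_n^->\tau/M)+\varepsilon. \tag{13}$$

Consequently, for any nonrandom $\tau_n>0$, the three statements

$$d_n^+=O_P(\tau_n),\qquad d_n^-=O_P(\tau_n),\qquad s_n=O_P(\tau_n)$$

are equivalent, and the same holds with $o_P$ in place of $O_P$. In particular, the following are equivalent:

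1. all roots are uniformly weakly consistent;
2. some sequence of roots is weakly consistent;
3. the LWS estimator is weakly consistent;
4. $s_n\to0$ in probability.

*Proof.* The consequences follow from (12), (13) and $d_n^-\le d_n^+$, because the LWS estimator is a root. We prove the two inequalities in four steps.

*Step 1: the size of $S(0)$.* Let $\mathcal G$ be generated by the $|e_i|$ in case (A), and by the $|e_i|$ and $\mathcal X$ in case (B). Then $s_n$ is $\mathcal G$-measurable. Given $\mathcal X$ and the $|e_i|$, the signs of the errors are independent and uniform, and $S(0)=\sum_iw_{R_i}e_iX_i$. Hence

$$E\big[\|S(0)\|^2\mid\mathcal G\big]=n^2s_n^2 . \tag{14}$$

A sum of fixed vectors with independent uniform signs satisfies $E\|\cdot\|^4\le3(E\|\cdot\|^2)^2$. By the Paley–Zygmund inequality,

$$\|S(0)\|^2\ge\tfrac12\sum_iw_{R_i}^2e_i^2\|X_i\|^2$$

with probability at least $1/12$, given $\mathcal X$ and the $|e_i|$. In case (B) the right side equals $n^2s_n^2/2$. In case (A) it is at least $\kappa^2Qn^2s_n^2/2$, where

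$$Q=\frac{\sum_iw_{R_i}^2e_i^2\sum_{j=1}^pI\{|X_{ij}|>\kappa\}}{p\sum_iw_{R_i}^2e_i^2}\in[0,1].$$

By $\mathcal C2$(c), $E[Q\mid\mathcal G]\ge1-\gamma$. So $Q\ge(1-\gamma)/2$ with probability at least $(1-\gamma)/2$, given $\mathcal G$. In both cases there is thus a constant $c_0>0$ such that the event $\mathcal E=\{\|S(0)\|\ge c_0ns_n\}$ satisfies

$$P(\mathcal E\mid\mathcal G)\ge c_0 . \tag{15}$$

*Step 2: proof of (13).* Take $0<\delta<1$, and put $\rho=\delta\tau$ and $\tau_j=2^j\tau$ for $j\ge1$. Suppose that $\Omega_n$ holds and $d_n^-\le\rho$. By Lemma 2.2 there is a regular root $\beta$ with $\|\beta\|\le\rho$. By (5), and by (9) with $L=0$, we have for every $j$

$$\|S(0)\|=\|S(\beta)-S(0)\|\le V_j:=\frac8\rho\Psi(\rho,\tau_j,0)+n\rho\big\{66+192(\tau_j/\rho)^{2/3}\big\}.$$

By (10), $E[V_jI\{s_n\le\tau_j\}]\le Cn\rho^{1/3}\tau_j^{2/3}$. On $\mathcal E\cap\{\tau_j/2<s_n\le\tau_j\}$, the last display forces $V_j\ge c_0n\tau_j/2$. Markov's inequality gives

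$$P\big(\Omega_n\cap\mathcal E\cap\{s_n>\tau,\ d_n^-\le\rho\}\big)\le C\sum_{j\ge1}(\rho/\tau_j)^{1/3}\le C\delta^{1/3}.$$

Together with (15), this yields

$$c_0P(s_n>\tau)\le P(d_n^->\delta\tau)+C\delta^{1/3}+P(\Omega_n^c).$$

Choosing $\delta$ small and then $n$ large proves (13).

*Step 3: the score points towards $\beta^0$.* Let $\Delta$ be the supremum, over all open or closed half-spaces $A\subset R^{p+1}$, of

$$\Big\|\sum_iX_i\big[I\{(X_i,e_i)\in A\}-P\big((X_i,e_i)\in A\mid\mathcal X\big)\big]\Big\|.$$

Let $\Delta_0$ be the same supremum with the leading factor $X_i$ replaced by $1$. By Lemma A.2,

$$E[\Delta+\Delta_0\mid\mathcal X]\le C\sqrt{pn}\quad\text{on }\Omega_n. \tag{16}$$

Put

$$\psi_q(r)=rI\{|r|\le q\}=\int_0^q\big[I\{y<r\le q\}-I\{-q\le r<-y\}\big]\,dy .$$

For nonrandom $t$ and $q$ define

$$m_i(t,q)=E[\psi_q(e_i-t)\mid\mathcal X],\qquad P_i(t,q)=P(|e_i-t|\le q\mid\mathcal X).$$

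Writing $t_i=X_i'\beta$, we have simultaneously for all $\beta$ and $q$

$$\Big\|\sum_iX_i\big[\psi_q(r_i(\beta))-m_i(t_i,q)\big]\Big\|\le4q\Delta,\qquad\Big|\sum_i\big[I\{|r_i(\beta)|\le q\}-P_i(t_i,q)\big]\Big|\le2\Delta_0 . \tag{17}$$

Assume that $\Omega_n$ holds and $2\Delta_0\le\eta n$. Let $\beta$ be regular with $\rho/2<\|\beta\|\le\rho$, and let $L>0$. Call the rank $k$ *low* if $q_k\le L$ and $q_k(\beta)\le2L$.

For a low rank, put $\Gamma_k=-\sum_it_im_i(t_i,q_k(\beta))$. Apply (17) at $(\beta,q_k(\beta))$ and at $(0,q_k)$, and note that $m_i(0,q)=0$. This gives

$$\beta'[S_k(\beta)-S_k(0)]\le-\Gamma_k+12\rho L\Delta . \tag{18}$$

For any other rank, put $\Gamma_k=\sum_{i\in H_k(\beta)}t_i^2$. By (5),

$$\beta'[S_k(\beta)-S_k(0)]\le-\Gamma_k+\rho\|D_k(\beta)\| . \tag{19}$$

By Lemma A.3, every $\Gamma_k$ is a sum of nonnegative terms. We bound it from below when $k\ge bn$.

If $k$ is not low, (3) shows that at least $4\eta n$ indices in $H_k(\beta)$ have $|t_i|>\kappa\|\beta\|$. So $\Gamma_k\ge\eta\kappa^2n\rho^2$.

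If $k$ is low, (17) gives $\sum_iP_i(t_i,q_k(\beta))\ge(b-\eta)n$. The indices with $|t_i|\le\kappa\|\beta\|$ contribute at most $(b-4\eta)n$ to this sum. Those with $P_i<\eta$ contribute at most $\eta n$. So at least $2\eta n$ indices have both $|t_i|>\kappa\|\beta\|$ and $P_i\ge\eta$. Lemma A.3 gives $\Gamma_k\ge\frac12c_\eta\eta\kappa^2n\rho^2$.

Since $\sum_{k\ge bn}a_k\ge w_*$, it follows that

$$\sum_ka_k\Gamma_k\ge c_1n\rho^2,\qquad c_1=\tfrac12w_*\eta\kappa^2\min(1,c_\eta).$$

Now sum (18) and (19) with the coefficients $a_k$. For the ranks that are not low, use (7) if $q_k\le L$ and (9) if $q_k>L$. For every $\tau>0$ we obtain

$$\beta'S(\beta)\le\rho\|S(0)\|+12\rho L\Delta+8\Psi(\rho,\tau,L)+n\rho^2\Big\{40\,T\Big(\frac L{4\rho}\Big)+192\Big(\frac\tau\rho\Big)^{2/3}-c_1\Big\}. \tag{20}$$

*Step 4: proof of (12).* By (14) and (16), choose $K$ so that

$$P\big(\|S(0)\|>Kns_n\big)+P\big(\Omega_n\cap\{\Delta>K\sqrt{pn}\}\big)\le\varepsilon/3 .$$

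Put $\zeta=\min\{1,c_1/(96K)\}$. For $M\ge1$ and $j\ge1$, put $\rho_j=2^jM\tau$ and $L_j=\zeta\rho_j\sqrt{n/p}$. By (11) and Markov's inequality,

$$P\Big(s_n\le\tau,\ \ \Psi(\rho_j,\tau,L_j)>\frac{c_1n\rho_j^2}{64}\text{ for some }j\Big)\le C\sum_{j\ge1}(\zeta2^jM)^{-\alpha}.$$

Fix $M$ so large that the right side is at most $\varepsilon/3$ and $K/M+192M^{-2/3}\le c_1/8$.

By Lemma 2.1 and (16), for all large $n$ the three events

$$\Omega_n,\qquad\{2\Delta_0\le\eta n\},\qquad\big\{T(\tfrac14\zeta\sqrt{n/p})\le c_1/400\big\}$$

hold together with probability at least $1-\varepsilon/3$. Neither $M$ nor this threshold for $n$ depends on $\tau$.

Suppose that $s_n\le\tau$ and that none of the exceptional events above occurs. A regular $\beta$ with $\|\beta\|>M\tau$ lies in some shell $\rho_j/2<\|\beta\|\le\rho_j$. Then (20) gives

$$\beta'S(\beta)\le c_1n\rho_j^2\Big(\frac18+\frac18+\frac18+\frac1{10}-1\Big)<0 .$$

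So $\beta$ is not a root. All roots are regular by Lemma 2.2, and (12) follows. Both inequalities remain true when $M$ is increased, so one $M$ serves for both. □

In case (A) the rate can often be read off from the ordered scales $\sigma_{(1)}\le\dots\le\sigma_{(n)}$. Put

$$\bar s_n=\frac{\sqrt p}n\Big(\sum_kw_k^2\sigma_{(k)}^2\Big)^{1/2}.$$

**Corollary 2.8.** Let Conditions $\mathcal C1$, $\mathcal C2$ and $\mathcal C3$(A) hold.

(i) If $w_k=0$ for $k>b_1n$, and $b_1<b_2\le1$ are fixed, then $d_n^+=O_P\big(\sigma_{(\lceil b_2n\rceil)}\sqrt{p/n}\big)$.

(ii) If $Ez_1^2<\infty$, then $d_n^+=O_P(\bar s_n)$.

(iii) Let $Ez_1^2<\infty$. Suppose that $v_j=w_{n-j+1}$ satisfies $v_j\le Dv_{\lceil j/2\rceil}$ for all $j$, with $D$ independent of $n$. Then $d_n^\pm=O_P(\tau_n)$ if and only if $\bar s_n=O(\tau_n)$. The LWS is weakly consistent if and only if

$$p\sum_kw_k^2\sigma_{(k)}^2=o(n^2).$$

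*Proof.* (i) Choose $x$ with $P(|z_1|\le x)>b_1/b_2$. Apply the law of large numbers to the $\lceil b_2n\rceil$ observations with the smallest scales. With probability tending to one, $q_{\lfloor b_1n\rfloor}\le x\sigma_{(\lceil b_2n\rceil)}$. It remains to note that $s_n\le q_{\lfloor b_1n\rfloor}\sqrt{p/n}$.

(ii) The sum $\sum_kw_k^2q_k^2$ is the smallest over all assignments of the weights to the errors. Assigning them in the order of the scales gives $Es_n^2\le\bar s_n^2Ez_1^2$.

(iii) By (ii) and Theorem 2.7, it suffices to show that $\bar s_n/s_n=O_P(1)$. Relabel the observations so that $\sigma_1\ge\dots\ge\sigma_n$, and let $e_j^*$ be the $j$th largest absolute error. The averages $j^{-1}\sum_{i\le j}I\{|z_i|<\delta\}$ form a reverse martingale. By Doob's inequality, all of them are at most $1/2$ with probability at least $1-2P(|z_1|<\delta)$. On that event $e^*_{\lceil j/2\rceil}\ge\delta\sigma_j$ for all $j$. Hence

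$$\sum_jv_j^2(e_j^*)^2\ge\frac12\sum_{j=1}^nv_{\lceil j/2\rceil}^2\big(e^*_{\lceil j/2\rceil}\big)^2\ge\frac{\delta^2}{2D^2}\sum_jv_j^2\sigma_j^2 .$$

Since $P(|z_1|<\delta)\to0$ as $\delta\to0$, the claim follows. □

**Remark 2.9.** For bounded scales, (ii) gives the rate $\sqrt{p/n}$ for all roots whenever $p/n\to0$. No averaging condition on the scales is needed, and the weights need not be continuous.

For unbounded scales, (iii) measures the protection given by the weights. Let $p$ be fixed, $w_k=(1-(k-1)/n)^m$ with $m\ge0$, and $\sigma_i=(n/i)^\theta$ with $\theta\ge0$. The exact order of the error of every root is

$$n^{-1/2}\ \text{ if }\theta<m+\tfrac12,\qquad\Big(\frac{\log n}n\Big)^{1/2}\ \text{ if }\theta=m+\tfrac12,\qquad n^{\theta-m-1}\ \text{ if }\theta>m+\tfrac12 .$$

Consistency holds exactly when $\theta<m+1$.

## 3. CONCLUDING REMARKS

Theorem 2.7 has two assumptions that are absent from [9]: the small-ball condition $\mathcal C2$(c) and the shape condition on $f$. They replace the identification condition of [9], so asymmetric error laws satisfying that condition are not covered here. Neither assumption can simply be dropped.

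**Proposition 3.1.** Let the $X_i$ be i.i.d. with a fixed law and nonsingular $\Sigma$. Suppose that $w_k=0$ for $k>b_0n$, and that $P(X_1'u=0)>b_0$ for some $u\ne0$. Then $P(d_n^+=\infty)\to1$.

*Proof.* With probability tending to one, the set $\mathcal I=\{i:X_i'u=0\}$ has more than $b_0n$ elements. Let $\tilde\beta$ be an LWS estimator for this subsample, with weights $w_1,\dots,w_{\#\mathcal I}$. At $\tilde\beta+tu$ the residuals in $\mathcal I$ do not depend on $t$. For large $t$, all other residuals are larger in absolute value and receive weight zero. So $\tilde\beta+tu$ is a root for all large $t$. □

This also shows that Theorem 2.8 of [9] needs an additional condition on the design. Take an intercept, a Bernoulli$(1/4)$ regressor, standard normal errors and the weight function $w(x)=(1-2x)_+$. All conditions of [9] hold. Its identification condition follows from formula (21) below, whose integrand is strictly positive for the normal density. Yet the roots are unbounded. This does not depend on the convention for ties, because the argument of Lemma 2.2 excludes ties in the subsample. The step that fails in [9] is the second assertion of Lemma A.8, which does not hold for discrete regressors.

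**Proposition 3.2.** Consider the location model with i.i.d. errors having a density $f$. Suppose that $d_n^+\to0$ in probability for the LTS weights $w_k=I\{k\le\lceil bn\rceil\}$, for every $b\in(0,1)$. Then $f$ agrees almost everywhere with an even function that is nonincreasing on $(0,\infty)$.

*Proof.* Let $\beta^0=0$ and $h_q(t)=\int_{-q}^qrf(t+r)\,dr$. This function is continuous in $(t,q)$. Suppose that $th_q(t)>0$ for some $t$ and $q$, say with $t>0$. Decreasing $q$ if necessary, we may assume that $b=P(|e_1-t|\le q)$ lies in $(0,1)$.

The sets $H_{\lceil bn\rceil}(t)$ and $\{i:|e_i-t|\le q\}$ are nested. They differ in $o_P(n)$ observations, whose residuals are uniformly $O_P(1)$. Hence $S(t)/n\to h_q(t)>0$ in probability. The objective is continuous, tends to infinity, and has derivative $-2S(t)$ at $t$. With probability tending to one it therefore has a local minimizer in $(t,\infty)$. This contradicts $d_n^+\to0$.

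Thus $th_q(t)\le0$ for all $t$ and $q$. By continuity, $h_q(0)=0$ for all $q$, so $f$ is even. The convolution of $f$ with the kernel $3(q^2-r^2)_+/(4q^3)$ has derivative $3h_q/(2q^3)$, so it is nonincreasing on $(0,\infty)$. These convolutions converge to $f$ in $L^1$ as $q\to0$. □

Theorem 2.7 determines the order of the error, but not its limit distribution. Scales depending on the regressors have been treated only in fixed dimension, and dependent observations have not been treated. The theorem describes the LWS itself and makes no claim of optimality among all estimators; for that question see [1].

## 4. APPENDIX

The first lemma is the combination of the symmetrization and contraction inequalities.

**Lemma A.1.** (Ledoux and Talagrand [4, Lemma 6.3 and Theorem 4.12]) Let $Z_i$ be independent random vectors. Let $\phi_i$ be $\Lambda$-Lipschitz functions with $\phi_i(0)=0$. Then

$$E\sup_{\|v\|\le\rho}\Big|\sum_i\big[\phi_i(Z_i'v)-E\phi_i(Z_i'v)\big]\Big|\le4\Lambda\rho\Big(\sum_iE\|Z_i\|^2\Big)^{1/2}.$$

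**Lemma A.2.** Let $Z_i$ be independent random vectors in $R^m$, and let $x_i\in R^d$ be nonrandom. With the supremum taken over all open or closed half-spaces $A$, and with an absolute constant $C$,

$$E\sup_A\Big\|\sum_ix_i\big[I\{Z_i\in A\}-P(Z_i\in A)\big]\Big\|\le C\sqrt{m+d}\ \Big\|\sum_ix_ix_i'\Big\|^{1/2}.$$

*Proof.* Put $\Lambda^2=\|\sum_ix_ix_i'\|$. For a unit vector $u$, let $F_u$ be the supremum with $x_i$ replaced by the scalar $x_i'u$.

Half-spaces have VC dimension $m+1$. Their $\delta$-covering numbers in $L^2$ of any probability measure are therefore at most $(2/\delta)^{Cm}$, see [8, Theorem 8.3.18]. Use this for the measure with masses proportional to $(x_i'u)^2$ at the points $Z_i$. Symmetrization and Dudley's inequality [8, Theorem 8.1.3] give $EF_u\le C\Lambda\sqrt m$.

Changing $Z_i$ changes $F_u$ by at most $|x_i'u|$. The bounded differences inequality gives $P(F_u>EF_u+\Lambda y)\le e^{-2y^2}$.

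The supremum in the lemma is at most $2\max_uF_u$, where $u$ runs over a $1/2$-net of the unit sphere with at most $5^d$ points. A union bound and integration in $y$ finish the proof. □

**Lemma A.3.** Let $z$ have a density $f$ as in $\mathcal C3$, and let $0<\eta\le1/2$. For all $\sigma>0$, $q\ge0$ and real $t$, we have $-tE\psi_q(\sigma z-t)\ge0$. Moreover, there is $c_\eta>0$, depending only on $f$ and $\eta$, such that

$$P(|\sigma z-t|\le q)\ge\eta\quad\Longrightarrow\quad-tE\psi_q(\sigma z-t)\ge c_\eta t^2 .$$

*Proof.* By scaling and symmetry, take $\sigma=1$ and $t>0$. Then

$$G(t,q):=-E\psi_q(z-t)=\int_0^qr\,[f(t-r)-f(t+r)]\,dr . \tag{21}$$

The integrand is nonnegative because $|t-r|\le t+r$. So $G\ge0$, and $G$ is nondecreasing in $q$.

Now assume that $P(|z-t|\le q)\ge\eta$. Choose $q_*>0$ so that $f(q_*)>0$ and every interval of length $2q_*$ has probability less than $\eta$. Then $q>q_*$. Choose $x_0>q_*$ with $P(z>x_0)\le\eta/4$. We bound $G/t$ from below in three ranges of $t$.

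If $t\le q_*/6$, restrict the integral to $[q_*/2,q_*]$. This gives

$$G(t,q)\ge\frac{q_*}2\Big[\int_{q_*/2-t}^{q_*/2+t}f-\int_{q_*-t}^{q_*+t}f\Big]\ge q_*t\,\big[f(2q_*/3)-f(5q_*/6)\big],$$

and the last bracket is positive.

If $t\ge2x_0$, then $P(t-q\le z\le x_0)\ge3\eta/4$, and in particular $q>t-x_0$. Restricting the integral to $[t-x_0,q]$ gives

$$G(t,q)\ge(t-x_0)\big[P(t-q\le z\le x_0)-P(z>x_0)\big]\ge\eta t/4 .$$

If $q_*/6\le t\le2x_0$, replace $q$ by $\min(q,3x_0)$. This does not increase $G$, and it preserves the assumption because $P(|z|\le x_0)\ge\eta$. The remaining pairs $(t,q)$ form a compact set, on which $G$ is continuous. If $G$ vanished at such a pair, then $f(t-r)=f(t+r)$ for almost all $r\in(0,q)$. By strict monotonicity both values would be zero, contradicting $P(|z-t|\le q)\ge\eta$. So $G/t$ has a positive minimum on this set. □
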